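\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}\quad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Asymptotically Exact Inference for Dyadic Data with Spatially
Dependent Nodes under Arbitrary Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dyadic regressions whose $n$ nodes form a mixing random field on a
lattice. The max jackknife--subsampling (MJS) interval of Hounyo, Lin and
Song (2026) is asymptotically exact in two Gaussian cases and has at least
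nominal coverage in one degenerate case. We construct one interval, with no
pretest, that is asymptotically exact under weaker mixing and moment
conditions and no restriction on degeneracy, provided the estimator's limit
law has no atom. Its length has the oracle order. The result covers
non-Gaussian limits, coefficients with different rates, node fixed effects,
and zero long-run variance, where MJS can be too long by a power of $n$.
Under stronger moment and mixing bounds, coverage is uniformly exact over
laws whose standard error exceeds $1/n$ by a power of $n$. This margin
cannot be made subpolynomial.
\end{abstract}

\section{Introduction}

Regressions for trade, migration and commuting use one observation for
every pair of locations. Two observations can be correlated because they
have a location in common, or because a location of one is close to a
location of the other. Hounyo, Lin and Song (2026), henceforth HLS, model
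both channels by letting the nodes form a weakly dependent lattice field.
Their main result, Theorem~4, concerns the max jackknife--subsampling (MJS)
interval. Its coverage tends to the nominal level if the node projection of
the score has a positive definite long-run variance, or if the score is
pure dyad noise. Its limiting coverage is at least nominal if the
projection is identically zero and the node interaction has an absolutely
summable expansion.

These three cases leave out simple designs. When a regressor is assigned at
the dyad level and the error contains node effects, the intercept and slope
can converge at different rates. When a gain at one location is a loss at
the next, covariances can cancel, so that a nonzero projection has zero
long-run variance. HLS set the latter possibility aside in a footnote. This
paper removes the restriction to three cases and replaces conservative by
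exact asymptotic coverage.

Our first contribution is a limit theory for every contrast under mixing
and moment conditions alone. On a $\nu$-dimensional lattice the rates are
$n^{1-d/(2\nu)}$, $d=0,\ldots,\nu$. In the plane they are $n$, $n^{3/4}$ and
$\sqrt n$. The limit is normal if $d\ge1$. If $d=0$, it combines a Gaussian
quadratic form, a normal term, and one variable for each corner of the
region. No expansion of the interaction is assumed.

The second is a cluster-robust variance estimator (CRVE) that adapts to the
unknown $d$. Kernel and jackknife estimators target the long-run variance,
which is zero when $d<\nu$. We add up $2^\nu$ block estimators, each tapered
in a different set of directions. The sum is ratio-consistent for every
$d\ge1$, and we find its joint limit with the estimator for $d=0$.

The third, which is the main result, is that subsampling the resulting
$t$-statistic gives asymptotically exact coverage in all these cases. The
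user chooses neither a case nor a rate. We also give a uniform version with
a sharp range of validity.

The fourth is that the same conclusions hold with node fixed effects. For
that model HLS require bounded demeaned variables and geometric mixing and,
in the non-Gaussian case, finite-dimensional representations. None of these
is needed here.

The closest work besides HLS is Hounyo and Lin (2026), on two-way panels
with spatially and serially dependent effects. Their hybrid bootstrap is
uniformly exact in four of five regimes, and a second bootstrap is uniformly
conservative. They assume a summable interaction expansion, exclude
covariance cancellation, and add conditions for regression contrasts and
fixed effects. They allow irregular locations and sequences close to
degeneracy, so neither set of results contains the other. For independent
effects, uniform inference is studied by Menzel (2021), Davezies,
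D'Haultf{\oe}uille and Guyonvarch (2025), LeMinh (2026), and Hounyo, Lin,
Song and Wang (2026). Davezies et al.\ point out that a slowly converging
coefficient can enter the limit of a faster one through a quadratic term.
Our theorems retain that term.

Boundary-driven fluctuations of random fields are well known; see Lahiri
and Robinson (2016), Surgailis (2020), Adhikari, Ghosh and Lebowitz (2021),
and Jalowy and Stange (2025). Spodarev (2024) obtains the hierarchy of rates
indexed by faces for hyperuniform moving averages. We claim no novelty for
this phenomenon, and prove the version we need as a lemma. Tapered blocks
come from K\"unsch (1989) and Paparoditis and Politis (2001), and subsampling
from Politis and Romano (1994). Studentizing before subsampling to remove an
unknown rate is used by Hall, Jing and Lahiri (1998) and McElroy and Politis
(2013). To our knowledge, the combination of tapers and the coverage results
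below are new.

Section~\ref{sec:model} gives the model and Section~\ref{sec:method} the
procedure. Section~\ref{sec:theory} states the results, Section~\ref{sec:fe}
adds fixed effects, and Section~\ref{sec:end} closes. All proofs are in the
appendices.

\section{Dyadic Model with Spatially Dependent Nodes}\label{sec:model}

\subsection{Dyadic model and dependence}

Fix $\nu\ge1$. The nodes are the $n$ sites of
$\Lambda_n=\prod_{k=1}^\nu\{1,\ldots,N_k\}$, where $N=\min_kN_k\to\infty$ and
$\max_kN_k=O(N)$. For each of the $M_n=n(n-1)/2$ unordered pairs we observe
\[
 y_{ij}=x_{ij}^\top\beta+u_{ij}
\]
and $x_{ij}$, whose dimension is fixed. The target is $\theta=a^\top\beta$
for a fixed $a\ne0$, and $\wh\theta=a^\top\wh\beta$ is its OLS estimator. Let
$F$ be the marginal law of the node variables $Z_i$ below. As in HLS,
$E_\perp$ is the expectation when the two node variables are drawn
independently from $F$.

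\begin{assumption}[Dyadic representation]\label{a:rep}
$(x_{ij},u_{ij})=\chi(Z_i,Z_j,\varepsilon_{ij})$ for a measurable $\chi$
symmetric in the node variables. The $\varepsilon_{ij}=\varepsilon_{ji}$ are
i.i.d.\ over unordered pairs and independent of
$\mathcal Z=\sigma(Z_i:i\in\Z^\nu)$.
\end{assumption}

\begin{assumption}[Spatial weak dependence]\label{a:mix}
The field $(Z_i)$ is strictly stationary. For finite disjoint
$A,B\subset\Z^\nu$, the total variation distance between the law of
$(Z_A,Z_B)$ and the product of its two marginals is at most
$C|A||B|\{1+\operatorname{dist}(A,B)\}^{-\mathfrak d}$.
\end{assumption}

\begin{assumption}[Moments]\label{a:mom}
For some $p>2$ with $\mathfrak d(1-2/p)>2\nu$,
$\sup_{i\ne j}E(\|x_{ij}\|^{2p}+|u_{ij}|^{2p})\le C$. The matrix
$Q=E_\perp[x_{ij}x_{ij}^\top]$ is positive definite and
$E_\perp[x_{ij}u_{ij}]=0$.
\end{assumption}

HLS take $\nu\le2$, more than eight moments, and $\mathfrak d>8\nu$. Their
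Assumptions 1--3 and Lemma 1 therefore imply ours with $p=4$. We impose
neither their variance assumption nor their interaction expansion.

\subsection{Score decomposition and effective dimension}

A \emph{kernel} is an array $v_{ij}=v(Z_i,Z_j,\varepsilon_{ij})$ symmetric in
the nodes. Write
\begin{equation}\label{eq:hoeff}
 v_{ij}=E_\perp v+v^1_i+v^1_j+v^\circ_{ij},\qquad
 v^1_i=E_\perp[v_{ij}\mid Z_i]-E_\perp v,
\end{equation}
and call $v$ \emph{canonical} if $v=v^\circ$. Define
\[
 s_{ij}=x_{ij}u_{ij},\quad \gamma_i=s^1_i,\quad b=Q^{-1}a,\quad
 \psi_{ij}=b^\top s_{ij},\quad g_i=2b^\top\gamma_i .
\]
We will show that $n(\wh\theta-\theta)=\sum_ig_i+O_p(1)$. The node sum and
the dyad shocks contribute the variances
\[
 V_n=\Var\Big(\sum_{i\in\Lambda_n}g_i\Big),\qquad
 \sigma^2=2E_\perp\big(\psi_{ij}-E[\psi_{ij}\mid Z_i,Z_j]\big)^2 .
\]
Let $c(h)=E[g_0g_h]$. For $J\subset\{1,\ldots,\nu\}$, let $\Z^J$ be the
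sublattice spanned by the directions in $J$, and put
\[
 \omega_J=\sum_{h\in\Z^J}c(h),\qquad
 \Gamma_J=\sum_{h\in\Z^\nu}c(h)\prod_{k\notin J}(-|h_k|).
\]
Thus $\omega_J$ is the long-run variance along $\Z^J$. The \emph{effective
dimension} of the contrast is
\[
 d=\max\{|J|:\omega_J>0\},
\]
with $d=0$ if $g_i=0$. The usual nondegenerate case is $d=\nu$.

\paragraph{Example 1.}
{\itshape Let $y_{ij}=\theta+Z_i+Z_j$, where $Z$ is a field of independent
random signs, differenced once in each of $\nu-d$ directions. Then
$\omega_J>0$ exactly when $J$ contains no differenced direction. Every value
of $d$ therefore occurs with bounded, finitely dependent nodes.}

\paragraph{Example 2.}
{\itshape Let $x_{ij}=(1,\varepsilon_{ij})^\top$ and $u_{ij}=Z_i+Z_j$, with
all $Z_i$ and $\varepsilon_{ij}$ independent random signs. Then
$\gamma_i=(Z_i,0)^\top$. The intercept has $d=\nu$ and the slope has $d=0$.
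None of the three cases of HLS applies.}

\section{Variance Estimation and Subsampling Intervals}\label{sec:method}

\subsection{Face-adapted dyadic CRVE}

Let $\wh Q$ be the average of $x_{ij}x_{ij}^\top$, let $\wh b=\wh Q^{-1}a$, and
let $\wh u_{ij}$ be the residuals. The estimated dyad and node scores are
\[
 \wh\psi_{ij}=\wh b^\top x_{ij}\wh u_{ij},\qquad
 \wh g_i=\frac2{n-1}\sum_{j\ne i}\wh\psi_{ij}.
\]
For a block length $L$, let $w(t)$ be proportional to $\min(t,L+1-t)$ on
$\{1,\ldots,L\}$ and zero elsewhere, with $\sum_tw(t)^2=1$. For each $J$ and
each offset $m\in\prod_k\{0,\ldots,N_k-L\}$, define weights on $\Lambda_n$ by
\[
 \phi_{J,m}(i)=\prod_{k\in J}\sqrt{N_k-L}\;w(i_k-m_k)
 \prod_{k\notin J}\ind\{1\le i_k-m_k\le L\}.
\]
Let $K_J$ be the average of $\phi_{J,m}\phi_{J,m}^\top$ over $m$, and let
$K=\sum_JK_J$. The \emph{face-adapted CRVE} is
\[
 \wh V=\max\{\wh V_0-\wh V_W,\ \wh V_0/2\},\qquad
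 \wh V_0=\frac{\wh g^\top K\wh g}{n^2},\qquad
 \wh V_W=\frac1{M_n^2}\sum_{\{i,j\}}\wh\psi_{ij}^2 .
\]
Subtracting White's estimator $\wh V_W$ is the duplication correction
discussed by HLS. The maximum keeps the result nonnegative.

To see the idea, take $\nu=1$. Then $V_n=N\sum_hc(h)-\sum_h|h|c(h)+o(1)$. The
second term comes from the two ends of the sample. An untapered block has
the same two ends, so rescaling its variance by $N/L$ inflates that term. We
leave this block unscaled. The remaining length $N-L$ is supplied by a
tapered block, whose ends contribute almost nothing. Applying this device in
every direction gives $K$, and $K_J$ measures the contribution of the faces
parallel to $\Z^J$.

\subsection{Studentized spatial subsampling}

Let $\ell=1,\ldots,n_q$ index the cubes of side $q$ contained in $\Lambda_n$.
Compute $\wh\theta_\ell$ and $\wh V_\ell$ from the dyads inside cube $\ell$,
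treating it as a complete sample. In particular, if the full sample uses
block length $L=L(N)$, each cube uses $L(q)$. Let $\wh c_\alpha$ be the
$1-\alpha$ quantile of
\[
 \wh\Psi(t)=\frac1{n_q}\sum_{\ell=1}^{n_q}
 \ind\big\{|\wh\theta_\ell-\wh\theta|/\wh V_\ell^{1/2}\le t\big\}.
\]
Singular matrices are inverted in the Moore--Penrose sense, and a ratio with
zero denominator is $+\infty$. The \emph{face-adapted subsampling (FAS)
interval} is
\[
 C_n=[\wh\theta-r_n,\ \wh\theta+r_n],\qquad r_n=\wh c_\alpha\wh V^{1/2}.
\]

\begin{assumption}[Block sizes]\label{a:bw}
$q\to\infty$, $q/N\to0$, $L/N\to0$, and $N/L^{1+\epsilon}\to0$ for some
$\epsilon\in(0,1]$ with $(2+\epsilon)\nu<\mathfrak d(1-2/p)$.
\end{assumption}

The conditions on $L$ are conditions on the rule $L(\cdot)$. The rule
$L=\lceil N/\log N\rceil$ always qualifies. Under the assumptions of HLS one
may take $\epsilon=1$, so that $L=\lceil N^{2/3}\rceil$ also qualifies.

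\section{Asymptotic validity}\label{sec:theory}

\subsection{Gaussian and non-Gaussian limits}

\begin{theorem}[Limit distribution]\label{t:limit}
Let Assumptions \ref{a:rep}--\ref{a:mom} hold.

(i) If $d\ge1$, then
$V_n\sim\sum_{|J|=d}\Gamma_J\prod_{k\in J}N_k\asymp n^{d/\nu}$ and
$n(\wh\theta-\theta)/V_n^{1/2}\Rightarrow\mathcal N(0,1)$.

(ii) If $d=0$, there are a constant $\mu$, a square-summable sequence
$\lambda=(\lambda_l)$, and a centered square-integrable variable $U$ such that
\[
 n(\wh\theta-\theta)\Rightarrow
 W=\mu+\sum_{l\ge1}\lambda_l(G_l^2-1)+\sigma G_0+\mathcal C,\qquad
 \mathcal C=\sum_{\iota\in\{0,1\}^\nu}(-1)^{\iota_1+\cdots+\iota_\nu}U_\iota .
\]
The $G_l$ are standard normal, the $U_\iota$ are copies of $U$, and all are
independent. None of $\mu,\lambda,U$ depends on the shape of the rectangles,
and $U=0$ if and only if $g_i=0$.
\end{theorem}

\begin{theorem}[Variance estimation]\label{t:var}
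Let Assumptions \ref{a:rep}--\ref{a:bw} hold. If $d\ge1$, then
$n^2\wh V/V_n\to^P1$. If $d=0$, then
$(n(\wh\theta-\theta),n^2\wh V)\Rightarrow(W,D)$, where
\[
 D=\max\{D_0-2E_\perp\psi^2,\ D_0/2\},\qquad
 D_0=\Var(\mathcal C)+2\sigma^2+4\sum_{l\ge1}\lambda_l^2G_l^2 .
\]
\end{theorem}

Normal critical values are thus valid whenever $d\ge1$. They are also valid
in the degenerate Gaussian case of HLS, where $W=\sigma G_0$ and
$D=\sigma^2$. In general $D$ is random. Subsampling needs only that the full
sample and the cubes share the limit $(W,D)$.

\subsection{Subsampling coverage}

Let $r_n^*$ be the true $1-\alpha$ quantile of $|\wh\theta-\theta|$. It is the
half-length of the oracle interval that knows the data-generating process.

\begin{theorem}[Coverage and length of the FAS interval]\label{t:main}
Let $0<\alpha<1$ and let Assumptions \ref{a:rep}--\ref{a:bw} hold. If $d=0$,
suppose that $W$ has no atom. Then
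\[
 P(\theta\in C_n)\longrightarrow1-\alpha,\qquad r_n/r_n^*=O_p(1).
\]
If $d\ge1$, or if $d=0$, $\lambda=0$ and $\sigma>0$, then $r_n/r_n^*\to^P1$.
\end{theorem}

The condition on atoms holds whenever $\sigma>0$ or $\lambda\ne0$. In
particular it holds if the scalar score $\psi$ contains dyad-level noise. It
also holds in the degenerate cases of HLS: there $U=0$, and their conditions
rule out a constant limit. Theorem~\ref{t:main} therefore applies to every
process covered by their Theorem~4. With $\Omega_\gamma$ the long-run
variance of $\gamma_i$, the two coverage results compare as follows.

\begin{center}
\begin{tabular}{llll}
\toprule
Case & Rate & MJS (HLS) & FAS\\
\midrule
$\Omega_\gamma$ positive definite & $\sqrt n$ & exact & exact\\
Score is dyad noise & $n$ & exact & exact\\
$\gamma=0$, summable interaction & $n$ & at least nominal & exact\\
$\gamma=0$, general interaction & $n$ & no result & exact\\
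$\gamma\ne0$, $\Omega_\gamma$ singular & $n^{1-d/(2\nu)}$ & no result & exact\\
\bottomrule
\end{tabular}
\end{center}

A sharper analysis of MJS could not give the same conclusion.

\begin{proposition}[MJS under covariance cancellation]\label{p:mjs}
In Example 1 with $\nu=2$ and $d=1$, for any tuning sequences allowed by HLS,
the coverage of MJS tends to one. Its length divided by $n^{1/6}r_n$ tends to
infinity in probability.
\end{proposition}

\subsection{Uniform coverage}

Call a class $\mathcal P$ of laws \emph{regular} if Assumptions
\ref{a:rep}--\ref{a:mom} hold for arbitrarily large $p$ and $\mathfrak d$, with
constants that may depend on $p$ and $\mathfrak d$ but not on the law, and the
smallest eigenvalue of $Q$ is bounded away from zero. The effective
dimension may change along a sequence in $\mathcal P$, and faces of several
dimensions may contribute at once.

\begin{theorem}[Uniform coverage and its limit]\label{t:unif}
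(i) Let $\mathcal P$ be regular, and let $L$ and $q$ be both $o(N)$ and
$N^{1-o(1)}$. For every $\eta>0$,
\[
 \sup_{P\in\mathcal P:\ V_n(P)\ge n^\eta}
 \big|P(\theta\in C_n)-(1-\alpha)\big|\longrightarrow0 .
\]
The interval with half-length $\max(r_n,n^{\eta-1})$ has asymptotic coverage
at least $1-\alpha$ uniformly over all of $\mathcal P$.

(ii) Let $t_n\to\infty$ with $t_n=n^{o(1)}$. In the intercept-only model, let
$I_n$ be any interval that lies in $[-t_n/n,t_n/n]$ with probability tending
to one when the $y_{ij}$ are i.i.d.\ standard normal. There is a regular
class with
\[
 \inf_{P\in\mathcal P:\ V_n(P)\ge t_n}P(\theta\in I_n)\longrightarrow0 .
\]
\end{theorem}

Part (ii) applies to both FAS and MJS. It uses the rare-event argument of
Bahadur and Savage (1956); Hounyo, Lin, Song and Wang (2026) give related
length bounds for two-way arrays. Uniform results such as those of Hounyo
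and Lin (2026) exclude the example by bounding the moments of each
projection relative to its variance.

\section{Node fixed-effect models}\label{sec:fe}

Now let $y_{ij}=x_{ij}^\top\beta+\alpha_i+\alpha_j+u_{ij}$ with arbitrary
$\alpha_i$. Write $\ddot v_{ij}$ for the residual of $v_{ij}$ on the node
indicators. Apply Section~\ref{sec:method} to $(\ddot y_{ij},\ddot x_{ij})$,
repeating this transformation within each cube.

\begin{theorem}[Fixed effects]\label{t:fe}
Suppose $E_\perp(\|x_{ij}\|+|u_{ij}|)<\infty$. Replace $(x,u)$ by
$(x^\circ,u^\circ)$ in Assumption \ref{a:mom} and in all population
quantities. Then Theorems \ref{t:limit}, \ref{t:var}, \ref{t:main} and
\ref{t:unif}(i) hold for the fixed-effect estimator.
\end{theorem}

HLS showed that estimating the effects adds a quadratic term at rate $n$.
Here that term changes only $\mu$ and $\lambda$, and the same new $\lambda$
appears in both $W$ and $D$.

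\section{Conclusion}\label{sec:end}

Once the variance estimator accounts for every face of the sampling region,
one subsampling interval is asymptotically exact for dyadic regressions with
any form of degeneracy and an atomless limit. The theory keeps the
stationary rectangular design of HLS. It is purely asymptotic, and the
nested blocks are likely to need a large lattice. We have not studied their
finite-sample choice.

\appendix
\section{Proofs of Main Theorems}\label{app:main}

The lemmas are in Appendix~\ref{app:lem}. Theorem~\ref{t:limit} does not
involve $L$, so we may impose Assumption~\ref{a:bw} throughout. Fix
$r\in(2,p)$ with
\[
 \tau=\mathfrak d(1-2/r)>(2+\epsilon)\nu .
\]
Passing to subsequences, assume $N_k/N\to\rho_k$, and put
$\rho_J=\prod_{k\in J}\rho_k$. For weights $\phi$ let
$S(\phi)=\sum_i\phi(i)g_i$.

The norm $\|\cdot\|$ is Euclidean. For a kernel let
$\|v\|_r=\sup_{i\ne j}(E|v_{ij}|^r)^{1/r}$. The law of $(Z_i,Z_j)$ tends to
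$F\otimes F$ in total variation as $\|i-j\|\to\infty$, so $\|v\|_r$ also bounds
the $L^r$ norm under $E_\perp$. The maps sending $v$ to $v^1$, $v^\circ$ and
$E[v\mid Z_i,Z_j]$ are therefore bounded in this norm.

A \emph{node function} is $f_i=f(Z_i)$, and $f$ also denotes the vector of its
values on $\Lambda_n$. If $f$ is vector-valued, $\mathsf f$ is the matrix with
rows $f_i^\top$, $F_n=n^{-1/2}\sum_if_i$, and $\Omega_f$ is the long-run
variance. A bar denotes an average over nodes or dyads. Let $\Pi$ be the
centering matrix on $\mathbb R^n$, and set
\[
 R_i(v)=\frac2{n-1}\sum_{j\ne i}v_{ij},\qquad
 |y|_K=(y^\top\Pi K\Pi y)^{1/2}.
\]

The matrix $K$ is positive semidefinite. Its entries are bounded, by
Cauchy--Schwarz and $\|w\|=1$, and they vanish if
$\max_k|i_k-j_k|\ge L$. Hence $\|K\|_{\rm op}\le CL^\nu=o(n)$. For all but
$o(n)$ nodes, $K_{ii}=\prod_kN_k/(N_k-L+1)\to1$. The entries of
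$K_\emptyset$ are $O(L^\nu/n)$. As $\Pi K\Pi$ also has bounded entries,
Lemma~\ref{l:mom} gives, for centered $f$ and canonical $v$,
\begin{gather}
 E|f|_K^2\le Cn\|f\|_r^2,\qquad
 E\big\{(n\bar v)^2+\|R(v)\|^2+|R(v)|_K^2\big\}\le C\|v\|_r^2,
 \label{eq:bounds}\\
 |y|_K^2\le CL^\nu\|y\|^2,\qquad
 \big||y|_K-(y^\top Ky)^{1/2}\big|\le C(L^\nu/n)^{1/2}\Big|\sum_iy_i\Big|.
 \label{eq:center}
\end{gather}

\subsection{Proof of Theorems \ref{t:limit} and \ref{t:var}}\label{app:12}

\step{Step 1: Expand the estimator and the node scores.}
Let $H_{ij}=x_{ij}x_{ij}^\top$ and $\kappa_i=Q^{-1}H^1_ib$. Summing
\eqref{eq:hoeff} gives
\[
 \bar v=E_\perp v+2\overline{v^1}+\overline{v^\circ},\qquad
 \Pi R(v)=\frac{2(n-2)}{n-1}\Pi v^1+\Pi R(v^\circ).
\]
The first identity and Lemma~\ref{l:mom} imply
\[
 \wh b-b=-2\bar\kappa+O_p(n^{-1}),\qquad
 \wh\beta-\beta=2Q^{-1}\bar\gamma+O_p(n^{-1}),
\]
with $\bar\kappa,\bar\gamma=O_p(n^{-1/2})$. Substitute these into
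$\wh\theta-\theta=\wh b^\top\bar s$ and
$\wh\psi_{ij}=\wh b^\top\{s_{ij}-H_{ij}(\wh\beta-\beta)\}$. Using the second
identity and \eqref{eq:bounds} coordinatewise, we obtain
\begin{equation}\label{eq:expand}
 n(\wh\theta-\theta)=\sum_ig_i+\Xi_n+o_p(1),\qquad |\wh g-g-Y_n|_K=o_p(1),
\end{equation}
where
\[
 \Xi_n=n\overline{\psi^\circ}-4n\bar\kappa^\top\bar\gamma,\qquad
 Y_{n,i}=R_i(\psi^\circ)-4\gamma_i^\top\bar\kappa-4\kappa_i^\top\bar\gamma .
\]
Both $\Xi_n$ and $|Y_n|_K$ are $O_p(1)$. The normal equations give
$\sum_i\wh g_i=0$, so $n^2\wh V_0=|\wh g|_K^2$. The average of
$(\wh\psi_{ij}-\psi_{ij})^2$ is $o_p(1)$, so
$n^2\wh V_W=2E_\perp\psi^2+o_p(1)$.

\step{Step 2: Treat $d\ge1$.}
Lemma~\ref{l:sum} gives the order of $V_n$ and the normal limit of the node
sum. Lemma~\ref{l:quad} gives $g^\top Kg/V_n\to^P1$, and then
\eqref{eq:center} gives $|g|_K^2/V_n\to^P1$. Since $V_n\to\infty$, all other
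terms in Step~1 are negligible.

\step{Step 3: Treat $d=0$ for a simple kernel.}
In $\Xi_n$ and $Y_n$, replace $\psi^\circ$ by a simple kernel
$f_i^\top Bf_j+\zeta_{ij}$ as in Lemma~\ref{l:approx}. Call the results
$\Xi_n'$ and $Y_n'$. For $\xi_{ij}=f_i^\top Bf_j$,
\[
 n\bar\xi=\frac{nF_n^\top BF_n-\sum_if_i^\top Bf_i}{n-1},\qquad
 R_i(\xi)=\frac{2(\sqrt nf_i^\top BF_n-f_i^\top Bf_i)}{n-1}.
\]
A vector whose entries are uniformly $O_p(1/n)$ is negligible in $|\cdot|_K$,
by \eqref{eq:center}. Now append the coordinates of $\gamma$ and $\kappa$ to
$f$, and extend $B$ by the symmetric matrix of the form
$-4\kappa^\top\gamma$. For a constant $c'$,
\begin{equation}\label{eq:simple}
 \begin{gathered}
 \Xi_n'=F_n^\top BF_n+c'+n\bar\zeta+o_p(1),\\
 |Y_n'-y|_K=o_p(1),\qquad y=2n^{-1/2}\mathsf fBF_n+R(\zeta).
 \end{gathered}
\end{equation}
The entries of $g+y$ sum to $O_p(1)$. By \eqref{eq:center}, it suffices to find
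the limit of $(g+y)^\top K(g+y)$.

Lemma~\ref{l:quad} gives $g^\top Kg\to^P\Gamma_\emptyset$ and
$n^{-1}\mathsf f^\top K\mathsf f\to^P\Omega_f$. Each column of
$n^{-1/2}K\mathsf f$ thus has squared norm $O_p(L^\nu)$. By
Lemma~\ref{l:noise}(i), $n^{-1/2}\mathsf f^\top KR(\zeta)=o_p(1)$. With
$\sigma'^2=2E_\perp\zeta^2$, Lemma~\ref{l:noise}(ii) then yields
\[
 y^\top Ky=4F_n^\top B\Omega_fBF_n+2\sigma'^2+o_p(1).
\]
For the cross term, apply Cauchy--Schwarz to each $K_J$ separately. If
$J\ne\emptyset$, then $g^\top K_Jg=o_p(1)$ and
$y^\top K_Jy\le y^\top Ky=O_p(1)$. If $J=\emptyset$, then
$g^\top K_Jg=O_p(1)$, while $y^\top K_Jy=O_p(L^\nu/n)$ by Lemma~\ref{l:mom} and
the bound on the entries of $K_\emptyset$. Hence $g^\top Ky=o_p(1)$.

By Lemmas~\ref{l:sum}(ii) and \ref{l:noise}(iii), the pair
$(\sum_ig_i+\Xi_n',\,|g+Y_n'|_K^2)$ converges in law to
\begin{equation}\label{eq:finite}
 \big(\mathcal C+\mathcal G^\top B\mathcal G+c'+\sigma'G_0,\ \
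 \Var(\mathcal C)+2\sigma'^2+4\mathcal G^\top B\Omega_fB\mathcal G\big),
\end{equation}
where $\mathcal G\sim\mathcal N(0,\Omega_f)$, $\mathcal C$ and $G_0$ are
independent.

\step{Step 4: Remove the approximation.}
Take simple kernels, indexed by $t$, that converge to $\psi^\circ$ in
$\|\cdot\|_r$. Then $\sigma_t\to\sigma$, and \eqref{eq:bounds} gives
\begin{equation}\label{eq:cont}
 \sup_nE\big\{|\Xi_n-\Xi_n^{(t)}|+|Y_n-Y_n^{(t)}|_K\big\}=:\delta_t\to0 .
\end{equation}
With long-run covariance as inner product, the countably many node functions
involved generate a separable Hilbert space. Using an orthonormal basis,
write each Gaussian vector in \eqref{eq:finite} as $\mathcal G_t=O_tG$, for
one i.i.d.\ standard normal sequence $G=(G_l)_{l\ge1}$. Put
$\mathsf B_t=O_t^\top B_tO_t$ and
$I(\mathsf B)=\sum_{k,l}\mathsf B_{kl}(G_kG_l-\ind\{k=l\})$. For constants
$\mu_t$,
\[
 \mathcal G_t^\top B_t\mathcal G_t+c_t'=\mu_t+I(\mathsf B_t),\qquad
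 \mathcal G_t^\top B_t\Omega_{f_t}B_t\mathcal G_t=\|\mathsf B_tG\|^2 .
\]
By \eqref{eq:simple}, $\Xi_n^{(t)}-\Xi_n^{(t')}$ converges in law to
$\mu_t-\mu_{t'}+I(\mathsf B_t-\mathsf B_{t'})$ plus an independent centered
normal variable. Fatou's lemma and Jensen's inequality give
\[
 E|\mu_t-\mu_{t'}+I(\mathsf B_t-\mathsf B_{t'})|\le\delta_t+\delta_{t'}.
\]
Diagonalization shows that $EI=0$, $EI^2=2\|\mathsf B\|_{\rm HS}^2$ and
$EI^4\le15(EI^2)^2$. The $L^1$ and $L^2$ norms of $I$ are therefore
equivalent. It follows that $\mu_t\to\mu$ and that $\mathsf B_t\to\mathsf B$ in
Hilbert--Schmidt norm. Then $I(\mathsf B_t)\to I(\mathsf B)$ and
$\|\mathsf B_tG\|\to\|\mathsf BG\|$ in $L^2$.

By \eqref{eq:cont} we may let $n\to\infty$ and then $t\to\infty$ (Billingsley,
1999, Theorem 3.2). Taking $\lambda$ to be the eigenvalues of $\mathsf B$ gives
the joint limit $(W,D_0)$, and hence $(W,D)$. Nothing in this construction
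depends on the $\rho_k$.\qed

\subsection{Proof of Theorem \ref{t:main}}\label{app:3}

\step{Step 1: Show that the studentized limit is continuous.}
We have $(\wh\theta-\theta)/\wh V^{1/2}\Rightarrow T$, with $T$ standard normal
if $d\ge1$. If $d=0$, then $W$ is not constant. One of $U,\sigma,\lambda$ is
thus nonzero, so $D>0$ almost surely and $T=W/D^{1/2}$. If $\lambda=0$, $D$ is
constant and $T$ has no atom. If $\lambda_l\ne0$, condition on everything but
$G_l$. On either branch of the maximum defining $D$, $W^2-t^2D$ is a
polynomial of degree four in $G_l$, so $P(|T|=t)=0$. In all cases the
distribution function $\Psi$ of $|T|$ is continuous.

\step{Step 2: Estimate $\Psi$.}
Let $V_{(q)}$ be the variance of the node sum on a cube, and define the scales
\[
 a_n=n^{-1}(1+V_n)^{1/2},\qquad a_{(q)}=q^{-\nu}(1+V_{(q)})^{1/2}.
\]
Then $a_n/a_{(q)}\asymp(q/N)^{\nu-d/2}\to0$. Put $\delta_n=(a_na_{(q)})^{1/2}$.
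Theorems \ref{t:limit} and \ref{t:var} apply to the cubes, with the same $T$.
Hence $P(|\wh\theta-\theta|\le\delta_n)\to1$ and
$\delta_n/\wh V_\ell^{1/2}\to^P0$.

On the event $|\wh\theta-\theta|\le\delta_n$, $\wh\Psi(t)$ lies between the
averages over $\ell$ of
\[
 \ind\big\{(|\wh\theta_\ell-\theta|\pm\delta_n)/\wh V_\ell^{1/2}\le t\big\}.
\]
Each indicator depends only on its cube, and its mean tends to $\Psi(t)$.
Lemma~\ref{l:window} gives $\wh\Psi(t)\to^P\Psi(t)$ for every $t$.

\step{Step 3: Deduce coverage and length.}
For small $\eta>0$ choose $t_\pm>0$ with $\Psi(t_\pm)=1-\alpha\pm\eta$. By
Step~2, $P(t_-\le\wh c_\alpha\le t_+)\to1$. Every limit point of the coverage
probability is therefore within $\eta$ of $1-\alpha$. Also $r_n=O_p(a_n)$, and
$r_n^*\asymp a_n$ because the limit in Theorem~\ref{t:limit} has no atom at
zero.

In the last two cases of the theorem, $\wh V$ is equivalent in probability to
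a deterministic sequence $v_n$, and $\Psi$ is strictly increasing on
$[0,\infty)$. Both $r_n/v_n^{1/2}$ and $r_n^*/v_n^{1/2}$ then tend to
$\Psi^{-1}(1-\alpha)$.\qed

\subsection{Proof of Proposition \ref{p:mjs}}

The HLS bandwidth $L_0$ satisfies $L_0\to\infty$ and $L_0=o(n^{1/6})$. For
each node $\ell$, their jackknife deletes the $m_\ell\asymp L_0^2$ nodes
within distance $L_0$. Let $S_\ell$ be the sum of $Z_i$ over these nodes.
Since $\wh\theta=\theta+2\bar Z$ and the scores are bounded, their corrected
estimator equals
\[
 \sum_\ell\frac{4(S_\ell-m_\ell\bar Z)^2}{m_\ell(n-m_\ell)^2}+O(n^{-2}).
\]
The sum $S_\ell$ telescopes along the differenced direction, leaving
$\asymp L_0$ independent signs. So $\sum_\ell S_\ell^2/m_\ell$ has mean
$\asymp n/L_0$. Its variance is $O(n)$, because each term has variance
$O(L_0^{-2})$ and is independent of all but $O(L_0^2)$ others. Moreover
$\sum_\ell m_\ell\bar Z^2=O_p(L_0^2n^{-1/2})=o_p(1)$.

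The MJS half-length is thus at least a constant times $(nL_0)^{-1/2}$ with
probability tending to one, and $(nL_0)^{-1/2}\gg n^{-7/12}$. Both
$\wh\theta-\theta$ and $r_n$ are $O_p(n^{-3/4})$.\qed

\subsection{Proof of Theorem \ref{t:unif}}

Take any sequence in $\mathcal P$ with $V_n\ge n^\eta$. Step~1 of
Appendix~\ref{app:12} and Lemma~\ref{l:window} use only the constants in the
assumptions, so they hold along this sequence.

\step{Step 1: Compare variances one direction at a time.}
Fix a direction $k$ and polynomially bounded weights in the other
directions, supported on the corresponding sides of $\Lambda_n$. The weighted
sums of $g$ over the slices $\{i_k=t\}$ form a stationary sequence in $t$. Let
$\varrho(h)$ be its autocovariance and $\varsigma(m)$ the variance of a sum of
$m$ consecutive terms. Put $h_0=\lceil N^{1/4}\rceil$. Lags $|h|\ge h_0$
contribute less than any power of $1/N$, and we omit such errors in this
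step.

For $h_0\le m\le N_k$,
\[
 \varsigma(m)=\varsigma(h_0)+(m-h_0)\sum_h\varrho(h),
\]
and both terms are nonnegative. Therefore
\[
 \varsigma(q)\ge\frac q{2N_k}\varsigma(N_k),\qquad
 \varrho(0)\le2\varsigma(h_0)+2\varsigma(h_0+1)\le4\varsigma(N_k).
\]
In direction $k$, replace the weight $\ind_{[1,N_k]}$ by $\ind_{[1,L]}$ and by
$\sqrt{N_k-L}\,w$, and add the two variances. For $|h|<h_0$, the coefficient
of $\varrho(h)$ becomes $N_k-|h|+O(Nh^2/L^2)$, by \eqref{eq:taper}. The result
differs from $\varsigma(N_k)$ by at most
$C\varrho(0)Nh_0^3/L^2=o(1)\varsigma(N_k)$. Applying these comparisons for
$k=1,\ldots,\nu$ in turn gives
\begin{equation}\label{eq:compare}
 E[g^\top Kg]/V_n\to1,\qquad V_{(q)}\ge C^{-1}(q^\nu/n)V_n\ge n^{\eta/2}.
\end{equation}

\step{Step 2: Bound the cumulants.}
Any $m$ sites with diameter $t>0$ split into two groups at distance at least
$t/m$. Making the groups independent sets the joint cumulant to zero. It
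changes each joint moment by less than any power of $1/t$, as in
Lemma~\ref{l:mom}. For $\phi$ supported on $\Lambda_n$, the $m$th cumulant of
$S(\phi)$ is therefore at most $C_mn\max_i|\phi(i)|^m$ in absolute value.

Take $\phi=V_n^{-1/2}\ind_{\Lambda_n}$ or $\phi=V_n^{-1/2}\phi_{J,0}$. Then
$\max|\phi|\le n^{-\eta/3}$ eventually, so all cumulants of order above
$3/\eta$ tend to zero. The variance is bounded, by \eqref{eq:compare}. Janson
(1988, Theorem 1) shows that if the first two cumulants converge and all
cumulants beyond some fixed order tend to zero, then the law and all moments
converge to those of a possibly degenerate normal law. Thus
$V_n^{-1/2}\sum_ig_i\Rightarrow\mathcal N(0,1)$ and, arguing along
subsequences, $ES(\phi_{J,0})^4=O(V_n^2)$. Lemma~\ref{l:window} and
\eqref{eq:compare} now give $g^\top Kg/V_n\to^P1$.

\step{Step 3: Conclude part (i).}
By \eqref{eq:center} and \eqref{eq:expand}, $n^2\wh V/V_n\to^P1$ and the
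$t$-statistic is asymptotically standard normal. The same holds on the
cubes, since $V_{(q)}\ge n^{\eta/2}$. By \eqref{eq:compare},
$a_n^2/a_{(q)}^2=O(q^\nu/n)\to0$. Steps 2 and 3 of Appendix~\ref{app:3}
therefore apply and prove the uniform limit. Along sequences with
$V_n<n^\eta$, \eqref{eq:expand} gives $\wh\theta-\theta=O_p(n^{\eta/2-1})$. This
proves the claim for the widened interval.

\step{Step 4: Prove part (ii).}
Let $y_{ij}=Z_i+Z_j+\varepsilon_{ij}$ with standard normal shocks. Let the
$Z_i$ be i.i.d., equal to $t_n^3$ with probability $1/(nt_n)$ and zero
otherwise. Every moment of $Z_i$ tends to zero, so these laws form a regular
class. They have $\theta=2t_n^2/n$ and $V_n\sim4t_n^5$. With probability at
least $1-1/t_n$, all $Z_i$ in the sample vanish. Hence
$I_n\subset[-t_n/n,t_n/n]$ with probability tending to one, and then
$\theta\notin I_n$.\qed

\section{Proof for Fixed-effect Models}

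\step{Step 1: Compare sample and population demeaning.}
The within transformation removes additive terms, so we may take $x$ and $u$
to be canonical. For a scalar canonical $v$, the normal equations give
\[
 \ddot v_{ij}=v_{ij}-\pi_i^v-\pi_j^v,\qquad
 \pi_i^v=\frac{(n-1)R_i(v)-n\bar v}{2(n-2)},\qquad
 \sum_i\pi_i^v=\frac{n\bar v}2 .
\]
By \eqref{eq:bounds}, $E\|\pi^v\|^2\le C\|v\|_r^2$. For a second canonical
kernel $z$, orthogonality of residuals and fitted values gives
\begin{equation}\label{eq:fe1}
 n\big(\overline{\ddot v\ddot z}-\overline{vz}\big)
 =-\frac{2\{(n-2)\pi^{v\top}\pi^z+n^2\bar v\bar z/4\}}{n-1}
 =-2\pi^{v\top}\pi^z+o_p(1).
\end{equation}
Let $[v]$ be the matrix $(v_{ij})$ with zero diagonal. Expanding the product
and using $\sum_{j\ne i}v_{ij}=(n-2)\pi_i^v+\sum_j\pi_j^v$, we get
\[
 \sum_{j\ne i}(\ddot v_{ij}\ddot z_{ij}-v_{ij}z_{ij})
 =-([v]\pi^z)_i-([z]\pi^v)_i-n\pi_i^v\pi_i^z+\pi^{v\top}\pi^z .
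\]
The last term does not depend on $i$. With $\odot$ the entrywise product,
\begin{equation}\label{eq:fe2}
 \Pi R(\ddot v\ddot z-vz)=\Pi\,\Theta(v,z),\qquad
 \Theta(v,z)=-\frac2{n-1}\big\{[v]\pi^z+[z]\pi^v+n\,\pi^v\odot\pi^z\big\}.
\end{equation}
We have $|[v]\pi^z|_K^2\le\|\pi^z\|^2\tr([v]\Pi K\Pi[v])$, and
Lemma~\ref{l:mom}(iii) bounds the expected trace by $Cn^2\|v\|_r^2$. Bounded
entries also give $|\pi^v\odot\pi^z|_K\le C\|\pi^v\|\|\pi^z\|$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:fe3}
 E\big\{|\pi^{v\top}\pi^z|+|\Theta(v,z)|_K\big\}\le C\|v\|_r\|z\|_r .
\end{equation}

\step{Step 2: Recover the expansion.}
By \eqref{eq:fe1}--\eqref{eq:fe3}, demeaning changes $\wh Q$ and $\bar s$ by
$O_p(1/n)$. It changes the coordinates of $R(H)$ and $R(s)$ by $O_p(1)$ in
$|\cdot|_K$, and those of $R(H)$ are multiplied by $\wh\beta-\beta=o_p(1)$. With
$v=b^\top x$, the expansion \eqref{eq:expand} therefore holds once
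$-2\pi^{v\top}\pi^u$ is added to $\Xi_n$ and $\Theta(v,u)$ is added to $Y_n$.

For $z=u$ or a coordinate of $x$, we have $n^{-1}\sum_iE(\pi_i^z)^2=O(1/n)$ and
$n^{-1}\sum_iE|\pi_i^z|^{2p}=O(1)$. As $2p>4$, H\"older's inequality gives
$n^{-1}\sum_iE(\pi_i^z)^4\to0$. So the average of $(\wh\psi_{ij}-\psi_{ij})^2$
is still $o_p(1)$, and the limit of $n^2\wh V_W$ is unchanged. These bounds
are uniform over a regular class. They settle the case $d\ge1$ and supply
what Theorem~\ref{t:unif}(i) needs.

\step{Step 3: Verify \eqref{eq:simple} for the added terms.}
For $d=0$, approximate $\psi^\circ$, $v$ and $u$ separately by simple kernels.
The added terms are bilinear, so \eqref{eq:fe3} preserves \eqref{eq:cont}. It
remains to evaluate them for
$v_{ij}=f_i^\top B_vf_j+\zeta^v_{ij}$ and $u_{ij}=f_i^\top B_uf_j+\zeta^u_{ij}$,
with a common bounded $f$. Uniformly in $i$,
\[
 \pi_i^v=n^{-1/2}f_i^\top B_vF_n+\tfrac12R_i(\zeta^v)+O_p(1/n),
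\]
and likewise for $u$. Let $\Sigma=E[f_if_i^\top]$. Lemma~\ref{l:noise}(i)--(ii)
and polarization give
\[
 \pi^{v\top}\pi^u=F_n^\top B_v\Sigma B_uF_n+E_\perp[\zeta^v\zeta^u]+o_p(1),\qquad
 n^{-1/2}\mathsf f^\top\pi^u=\Sigma B_uF_n+o_p(1).
\]
Since $ER_i(\zeta^v)^4\le Cn^{-2}$, we have $\sum_i(\pi_i^v)^4=O_p(1/n)$, and
likewise for $u$. By \eqref{eq:center},
$|\pi^v\odot\pi^u|_K^2=O_p(L^\nu/n)$.

The matrix $[v]-\mathsf fB_v\mathsf f^\top$ is $[\zeta^v]$ plus a bounded
diagonal. A symmetric matrix with bounded, independent, centered entries on
and above the diagonal has operator norm $O_p(\sqrt n)$ (Vershynin, 2018,
Corollary 4.4.8). Applying this given $\mathcal Z$, and using
\eqref{eq:bounds}--\eqref{eq:center}, we obtain
\[
 \big|n^{-1}[v]\pi^u-n^{-1/2}\mathsf fB_v\Sigma B_uF_n\big|_K=o_p(1).
\]
The same holds with $v$ and $u$ exchanged. Thus \eqref{eq:simple} holds after
adding $-(B_v\Sigma B_u+B_u\Sigma B_v)$ to $B$ and $-2E_\perp[\zeta^v\zeta^u]$ to
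$c'$. The rest of Appendix~\ref{app:12} applies unchanged. The cube
statistics depend only on $(x^\circ,u^\circ)$ inside the cube, so the coverage
proofs apply as well.\qed

\section{Technical Lemmas}\label{app:lem}

Assumptions \ref{a:rep}--\ref{a:bw} are in force, and all node functions have
finite $\|\cdot\|_r$. The first three lemmas use standard decoupling and
blocking arguments, as in Yoshihara (1976) and HLS.

\subsection{Spatial moments and limit theory}

\begin{lemma}[Moments]\label{l:mom}
Let $f,f'$ be centered node functions and let $v$ be canonical.

(i) $|E[f_if'_j]|\le C\|f\|_r\|f'\|_r(1+\|i-j\|)^{-\tau}$.

(ii) If $|f|,|\phi|\le1$, then $E(\sum_{i\in A}\phi(i)f_i)^4\le C|A|^2$ for every
finite set $A$.

(iii) $\sum_{i\ne j}\sum_{k\ne l}|E[v_{ij}v_{kl}]|\le Cn^2\|v\|_r^2$, with
indices in $\Lambda_n$.

Moreover $\bar z\to^PE_\perp z$ for every kernel $z$ with uniformly bounded
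moments of some order above one.
\end{lemma}

\begin{proof}
Suppose two laws are at total variation distance $t$, and a function has
$L^{r/2}$ norm at most $M$ under both. By H\"older's inequality, its two means
differ by at most $CMt^{1-2/r}$. Comparing the law of $(Z_i,Z_j)$ with
$F\otimes F$ proves (i).

For four indices, let $t$ be the largest distance from one of them to the
nearest of the other three. If $t>0$, that index occurs once. Replacing its
node variable by an independent copy makes the mean of $f_if_jf_kf_l$, or of
$v_{ij}v_{kl}$, zero. The actual means are thus at most $C(1+t)^{-\tau}$ and
$C\|v\|_r^2(1+t)^{-\tau}$ in absolute value. These bounds also hold for $t=0$.

If $t\le2^h$, join the positions whose sites are at distance at most $2^h$.
This graph has no isolated vertex, so it has a spanning forest of two trees.
There are hence at most $C|A|^22^{2h\nu}$ such quadruples in $A^4$. Summing
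over dyadic ranges of $t$ proves (ii) and (iii), since $\tau>2\nu$. The last
claim follows from \eqref{eq:hoeff}, (i), (iii) and truncation.
\end{proof}

\begin{lemma}[Averages over cubes]\label{l:window}
For each cube of a given side $o(N)$ in $\Lambda_n$, evaluate the same
function of the node variables and shocks inside it. The function may depend
on $n$. If these variables are uniformly integrable, their average minus
their common mean is $o_p(1)$.
\end{lemma}

\begin{proof}
By truncation, assume the variables are bounded. Fix $\eta>0$. The fraction
of pairs of cubes within distance $\eta N$ is at most $C\eta^\nu+o(1)$. Any
other pair has covariance $O\{N^{2\nu}(\eta N)^{-\mathfrak d}\}=o(1)$. Let
$n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}[Normal approximation]\label{l:clt}
Let $1\le m\le\nu$. Let $\phi_n$ be uniformly bounded weights with $O(N^m)$
support points, at most $Ct^m$ of which lie in any cube of side $t\ge1$. For
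a centered node function $f$, put $X_n=N^{-m/2}\sum_i\phi_n(i)f_i$. Then
$Ee^{\mathrm izX_n}-e^{-z^2\Var(X_n)/2}\to0$ for every real $z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:mom}(i) we may truncate and recenter $f$, and so assume it is
bounded. Choose $\delta>0$ with $(1-2\delta)\mathfrak d>2\nu$. Use a periodic
array of cubes of side $\lfloor N^{1-\delta}\rfloor$ separated by gaps of width
$\lfloor N^{1-2\delta}\rfloor$. Averaging over translations shows that one
translate leaves only a fraction $O(N^{-\delta})$ of the support in the gaps.
By Lemma~\ref{l:mom}(i), the gaps and the covariances between cubes are
negligible.

The joint law of the cube sums is within total variation distance
$CN^{2\nu-(1-2\delta)\mathfrak d}\to0$ of the product of their laws. Each cube
has $o(N^m)$ support points. By Lemma~\ref{l:mom}(ii), the fourth moments of
the normalized cube sums add up to $o(1)$. Lyapunov's theorem applies.
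\end{proof}

\subsection{Spatial weights and covariance estimation}

Consider finitely supported product weights $\phi(i)=\prod_k\phi_k(i_k)$ that
depend on $n$. Put $\Delta_{k,n}(h)=\frac12\|\phi_k(\cdot+h)-\phi_k\|^2$. Say
that $\phi_k$ has \emph{type} $(A_k,\Delta_k)$ if
\[
 \|\phi_k\|^2/N\to A_k,\qquad \Delta_{k,n}(h)\to\Delta_k(h),\qquad
 \Delta_{k,n}(h)\le C|h|^{1+\epsilon}.
\]
The indicators $\ind_{[1,N_k]}$ and $\ind_{[1,L]}$ have types $(\rho_k,|h|)$ and
$(0,|h|)$. The increments of $w$ are $O(L^{-3/2})$, so
\begin{equation}\label{eq:taper}
 \|w(\cdot+h)-w\|^2\le C\min(1,h^2/L^2)\le C(|h|/L)^{1+\epsilon}.
\end{equation}
By Assumption~\ref{a:bw}, $\sqrt{N_k-L}\,w$ has type $(\rho_k,0)$.

For a fixed integer $\ell$ and $m\in\{N_k,L\}$, split $\ind_{[1,m]}(t)$ into
the \emph{interior part} $\ell^{-1}\sum_{j=0}^{\ell-1}\ind_{[1,m]}(t-j)$ and the
\emph{boundary part}
\[
 \mathsf b(t)-\mathsf b(t-m),\qquad
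 \mathsf b(t)=(1-t/\ell)\ind\{1\le t\le\ell\}.
\]
The interior part has the same $A_k$ as the indicator. It has $2\ell$ nonzero
increments, each of size $1/\ell$, so $\Delta_k(h)\le\min(|h|,h^2/\ell)$. The
boundary part has $A_k=0$ and $\Delta_k(h)\le4|h|$.

\begin{lemma}[Expansion over faces]\label{l:face}
(i) If each $\phi_k$ has type $(A_k,\Delta_k)$, then
\[
 N^{-d}\Var S(\phi)\to\sum_{|I|=d}\ \prod_{k\in I}A_k\
 \sum_hc(h)\prod_{k\notin I}\{-\Delta_k(h_k)\}.
\]

(ii) Let $\phi$ be a product of the factors listed above. Suppose each $I$
with $|I|=d$ and $\prod_{k\in I}A_k\ne0$ omits a direction whose factor is an
interior part. Then $\lim_\ell\lim_nN^{-d}\Var S(\phi)=0$.

(iii) If $|J|=d$, then $\Gamma_J\ge4^{d-\nu}\omega_J\ge0$.
\end{lemma}

\begin{proof}
Lemma~\ref{l:mom}(i) gives $\sum_h(1+\|h\|)^{\nu(1+\epsilon)}|c(h)|<\infty$. For
$h'\in\Z^{I^c}$ let $c_I(h')=\sum_{h\in\Z^I}c(h+h')$. This is the limiting
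covariance function of normalized sums of $g$ over parallel cubes in the
directions $I$. It is thus positive semidefinite, and
$|c_I|\le c_I(0)=\omega_I$. In particular $c_I\equiv0$ if $|I|>d$.

Expand the product in
\[
 \Var S(\phi)=\sum_hc(h)\prod_k\{\|\phi_k\|^2-\Delta_{k,n}(h_k)\},
\]
and index each term by the set $I$ of directions where $\|\phi_k\|^2$ is
chosen. That term depends on $c$ only through $c_I$. It is zero if $|I|>d$,
and $O(N^{|I|})$ otherwise. Dominated convergence gives (i). In (ii), each
remaining term has a factor at most $\min(|h_k|,h_k^2/\ell)$, and dominated
convergence applies again.

For (iii), take a centered field on $\Z^{J^c}$ with covariance $c_J$. The sums
of $c_J$ along coordinate lines vanish. The sum of this field over a box
with sides $m_k$ therefore has variance
$\sum_hc_J(h)\prod_{k\notin J}\{-\min(|h_k|,m_k)\}$. This tends to $\Gamma_J$ as
all sides grow. Since $\ind_{\{0\}}=\ind_{[0,m]}-\ind_{[1,m]}$, the value at the
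origin is a signed sum of $2^{\nu-d}$ such box sums. Minkowski's inequality
gives $\omega_J\le4^{\nu-d}\Gamma_J$.
\end{proof}

\begin{lemma}[Node sums]\label{l:sum}
(i) $N^{-d}V_n\to\sum_{|J|=d}\rho_J\Gamma_J$, which is positive unless $g=0$. If
$d\ge1$, then $V_n^{-1/2}\sum_ig_i\Rightarrow\mathcal N(0,1)$.

(ii) If $d=0$, there is a centered $U$ with $2^\nu EU^2=\Gamma_\emptyset$ such
that $(\sum_ig_i,F_n)\Rightarrow(\mathcal C,\mathcal G)$ for every centered
vector node function $f$. Here $\mathcal G\sim\mathcal N(0,\Omega_f)$ is
independent of $\mathcal C$.
\end{lemma}

\begin{proof}
The variance limit and its sign follow from Lemma~\ref{l:face}(i) and (iii).
Split each factor of $\ind_{\Lambda_n}$ into its two parts and multiply out.
Let $\phi^\ell$ be the sum of the products with at most $d$ interior parts. By
Lemma~\ref{l:face}(ii),
\begin{equation}\label{eq:skeleton}
 \lim_\ell\limsup_nN^{-d}E\Big\{\sum_ig_i-S(\phi^\ell)\Big\}^2=0 .
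\end{equation}
The weights $\phi^\ell$ are bounded and lie within a fixed distance of the
$d$-dimensional faces. If $d\ge1$, Lemma~\ref{l:clt} applies with $m=d$, and
(i) follows.

If $d=0$, then $S(\phi^\ell)$ is the alternating sum of the translates of
\[
 U^\ell=\sum_ig_i\prod_k\mathsf b(i_k)
\]
by the vectors $(\iota_kN_k)_k$. For fixed $\ell$ and $\ell'$, the variables at
different corners are asymptotically independent and uncorrelated. Hence
$E\{S(\phi^\ell)-S(\phi^{\ell'})\}^2\to2^\nu E(U^\ell-U^{\ell'})^2$. By
\eqref{eq:skeleton}, $U^\ell$ is Cauchy in $L^2$. Its limit $U$ satisfies
$2^\nu EU^2=\lim V_n=\Gamma_\emptyset$.

Lemma~\ref{l:clt} with $m=\nu$ gives $F_n\Rightarrow\mathcal G$. With $\delta$ as
in its proof, delete the nodes within $N^{1-2\delta}$ of a corner. This
changes $F_n$ by $o_p(1)$. By Assumption~\ref{a:mix}, the remaining sum is
asymptotically independent of $S(\phi^\ell)$. Let $n\to\infty$ and then
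$\ell\to\infty$.
\end{proof}

\begin{lemma}[Node quadratic forms]\label{l:quad}
For every $J$, $N^{-d}g^\top K_Jg\to^P\rho_J\Gamma_J\ind\{|J|=d\}$. For every
centered vector node function, $n^{-1}\mathsf f^\top K\mathsf f\to^P\Omega_f$.
\end{lemma}

\begin{proof}
The form $g^\top K_Jg$ is the average of $S(\phi_{J,m})^2$ over $m$. The
factors of $\phi_{J,0}$ have type $(\rho_k,0)$ for $k\in J$ and $(0,|h|)$
otherwise. Only $I=J$ can contribute in Lemma~\ref{l:face}(i), so the means
converge to the stated limits. The forms are nonnegative, which settles
$|J|\ne d$.

For $|J|=d$, Lemma~\ref{l:window} reduces the claim to uniform integrability
of $N^{-d}S(\phi_{J,0})^2$. Split the indicators in the directions outside
$J$. By Lemma~\ref{l:face}(ii), the products with an interior part contribute
arbitrarily little to $N^{-d/2}S(\phi_{J,0})$ in $L^2$, for large $\ell$ and
then large $n$. The remaining product, divided by $N^{d/2}$, has weights
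$O(L^{-d/2})$ on $O(L^d)$ sites. In this term, truncating and recentering $g$
costs arbitrarily little in $L^2$ and leaves a bounded fourth moment, by
Lemma~\ref{l:mom}(i)--(ii). Uniform integrability follows.

The argument used only that $\omega_I=0$ for $|I|>d$. It therefore applies to
any centered scalar node function with $\nu$ in place of $d$. Polarization
gives the second claim.
\end{proof}

\subsection{Dyad noise and kernel approximation}

\begin{lemma}[Dyad noise]\label{l:noise}
Let $\zeta$ be a bounded kernel with $E[\zeta_{ij}\mid Z_i,Z_j]=0$.

(i) $E[\{y^\top R(\zeta)\}^2\mid\mathcal Z]\le C\|y\|^2/n$ for every
$\mathcal Z$-measurable $y$.

(ii) Both $R(\zeta)^\top KR(\zeta)$ and $\|R(\zeta)\|^2$ converge in probability
to $4E_\perp\zeta^2$.

(iii) $E[e^{\mathrm izn\bar\zeta}\mid\mathcal Z]\to^Pe^{-z^2E_\perp\zeta^2}$ for
every real $z$.
\end{lemma}

\begin{proof}
Given $\mathcal Z$, the $\zeta_{ij}$ are independent and centered. Part (i)
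follows from $y^\top R(\zeta)=\frac2{n-1}\sum_{\{i,j\}}(y_i+y_j)\zeta_{ij}$.

For (ii), write the first form as
$4(n-1)^{-2}\sum_{e,e'}K_{ee'}\zeta_e\zeta_{e'}$. Here $e,e'$ are dyads, and
$K_{ee'}$ adds the four entries of $K$ joining their endpoints. Only
$O(n^3L^\nu)$ of these coefficients are nonzero, so the part with $e\ne e'$
has second moment $O(L^\nu/n)$. The coefficients $K_{ee}$ are bounded and tend
to $2$ uniformly outside $o(n^2)$ dyads. The law of large numbers in
Lemma~\ref{l:mom} gives the limit. The same proof works for the identity
matrix.

In (iii), the conditional variance of $n\bar\zeta$ tends in probability to
$2E_\perp\zeta^2$, and each summand is $O(1/n)$. Apply Lyapunov's theorem
conditionally.
\end{proof}

\begin{lemma}[Simple kernels]\label{l:approx}
Call $f_i^\top Bf_j+\zeta_{ij}$ \emph{simple} if $f$ is a bounded, centered,
finite-dimensional node function, $B$ is symmetric, and $\zeta$ is as in
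Lemma~\ref{l:noise}. Every canonical $v$ with $\|v\|_p<\infty$ is a limit of
simple kernels in $\|\cdot\|_r$.
\end{lemma}

\begin{proof}
Let $z$ be $v$ truncated at $\pm M$. Then $\|v-z\|_r\le CM^{1-p/r}$. Let
$\xi(Z_i,Z_j)$ be the integral of $z$ over the dyad shock. Form a mixture, with
positive weights, of $F\otimes F$ and the laws of $(Z_0,Z_h)$, $h\ne0$. There
are functions $\xi_t$, bounded by $M$ and constant on the products of the
cells of a finite partition, that converge to $\xi$ almost everywhere under
this mixture.

They converge in $L^r$ under each component. The convergence is uniform in
$h$, because the components tend to $F\otimes F$ in total variation. Thus
$\|\xi_t-\xi\|_r\to0$, and this remains true after symmetrizing $\xi_t$. The
kernel $(\xi_t+z-\xi)^\circ$ is simple. Its distance from $v=v^\circ$ is at most
$C(\|v-z\|_r+\|\xi_t-\xi\|_r)$.
\end{proof}

\section*{References}
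\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adhikari, K., S. Ghosh and J. L. Lebowitz (2021). Fluctuation and entropy in
spectrally constrained random fields. \emph{Comm. Math. Phys.} 386.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain
statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

Davezies, L., X. D'Haultf{\oe}uille and Y. Guyonvarch (2025). Analytic
inference with two-way clustering. arXiv:2506.20749.

Hall, P., B.-Y. Jing and S. N. Lahiri (1998). On the sampling window method
for long-range dependent data. \emph{Statist. Sinica} 8.

Hounyo, U. and J. Lin (2026). Beyond Gaussian limits: Panel inference with
spatially and serially dependent common effects. arXiv:2605.00709.

Hounyo, U., J. Lin and X. Song (2026). Robust inference for dyadic data with
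spatially dependent nodes. arXiv:2605.28349.

Hounyo, U., J. Lin, X. Song and H. Wang (2026). Uniform inference for
two-way clustered data. arXiv:2611.16584.

Jalowy, J. and H. Stange (2025). Box-covariances of hyperuniform point
processes. arXiv:2506.13661.

Janson, S. (1988). Normal convergence by higher semiinvariants with
applications to sums of dependent random variables and random graphs.
\emph{Ann. Probab.} 16.

K\"unsch, H. R. (1989). The jackknife and the bootstrap for general
stationary observations. \emph{Ann. Statist.} 17.

Lahiri, S. N. and P. M. Robinson (2016). Central limit theorems for long
range dependent spatial linear processes. \emph{Bernoulli} 22.

LeMinh, T. (2026). Uniform inference for $U$-statistics of exchangeable
arrays under degeneracy. arXiv:2611.11388.

McElroy, T. and D. N. Politis (2013). Distribution theory for the
studentized mean for long, short, and negative memory time series.
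\emph{J. Econometrics} 177.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more
dimensions. \emph{Econometrica} 89.

Paparoditis, E. and D. N. Politis (2001). Tapered block bootstrap.
\emph{Biometrika} 88.

Politis, D. N. and J. P. Romano (1994). Large sample confidence regions
based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.

Spodarev, E. (2024). Integrated hyperuniform infinitely divisible moving
averages: a geometry-driven hierarchy of limit laws. arXiv:2407.06806,
current version.

Surgailis, D. (2020). Scaling transition and edge effects for negatively
dependent linear random fields on $\Z^2$. \emph{Stochastic Process. Appl.} 130.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
University Press.

Yoshihara, K. (1976). Limiting behavior of $U$-statistics for stationary,
absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete} 35.
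\endgroup

\end{document}
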